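\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bo}{{\boldsymbol\omega}}
\newcommand{\be}{{\boldsymbol\eta}}
\newcommand{\bp}{{\boldsymbol\phi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Maximum Formula for the Length of a Dubins Tour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the length of a Dubins tour through a fixed sequence of points, spaced at least four turning radii apart, is a locally strictly convex function of the directions at the points whenever every arc is shorter than a semicircle. The length of a $CSC$ curve is the maximum, over a trial direction for its straight segment, of an explicit function in which the two end directions appear separately. Convexity then comes down to the convexity of $t-\sin t$ on $[0,\pi]$. The same formula yields the torque expression for the gradient and the optimality gap bound of Kirszenblat, Ayala and Rubinstein, the latter with half the constant. The argument does not distinguish left turns from right turns and does not use the classification of shortest curves.
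\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
Once the order of the points ${\bf x}_1,\ldots,{\bf x}_n$ in the Dubins traveling salesman problem has been chosen, it remains to choose the directions $\bt=(\theta_1,\ldots,\theta_n)$ in which the tour passes through them. We take the minimum turning radius as the unit of length. A curve in the euclidean plane is then \emph{curvature-constrained} if it is $C^1$ and its direction angle is a $1$-Lipschitz function of arc length. Let $L(\bt)$ be the least length of such a tour with directions $\bt$. As in \cite{KAR}, we work in the long path case: $d_k=\|{\bf x}_{k+1}-{\bf x}_k\|\geq4$ for every $k$, with indices read modulo $n$.

A $CSC$ curve consists of an arc of a unit circle, a straight segment and a second such arc, any of which may have length zero. These curves form one of the two families in the classification of shortest curves by Dubins \cite{Dubins}. A \emph{$CSC$ tour} is a curvature-constrained tour which joins consecutive points by $CSC$ curves.

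The central fact about $L$ is that it is locally strictly convex wherever all the arcs are shorter than $\pi$. This is due to Goaoc, Kim and Lazard \cite{GKLreport,GKL}, who also computed the derivatives of the length. Kirszenblat, Ayala and Rubinstein \cite{KAR} gave a more concise treatment based on a mechanical model. They identify the gradient with a vector of torques (their Theorem 2.5, which goes back to \cite{Kirszenblat}), compare $CSC$ curves by reflections in two cases (Proposition 4.1), obtain convexity from the second variation (Theorem 4.3), and deduce the bound $2\sqrt n\,\pi\|\nabla L(\bt)\|$ on the optimality gap of gradient descent (Theorem 4.4). In related work, Bevilacqua et al.\ \cite{BFFP} describe all types of Dubins curve by one equation for the purpose of numerical optimisation, and Manyam and Rathinam \cite{MR} obtain lower bounds by relaxing directions to intervals.

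This paper makes two contributions.
\begin{enumerate}
\item We write the length of a $CSC$ curve as a maximum of functions in which the two end directions are separated (Lemma \ref{lem:max}).
\item We use this formula to reprove the three theorems just described: the gradient formula, local strict convexity and the bound on the optimality gap (Theorems \ref{the:gradient}, \ref{the:convex} and \ref{the:gap}).
\end{enumerate}
The Hessian of $L$ is never needed. Hence there are no mixed terms to control, and arcs of length zero, where the type of a curve changes and the Hessian may be singular, need no separate treatment. The proofs use only calculus. Reading off derivatives and convexity from a maximum is a standard technique (cf.\ \cite{Danskin}); the ingredient which we believe to be new is the formula itself.

Section \ref{sec:2} establishes the formula, and Section \ref{sec:3} derives the gradient from it. Section \ref{sec:4} proves convexity and bounds the optimality gap. Section \ref{sec:5} allows the points to move.

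\section{Expressing the length as a maximum}
\label{sec:2}
Identify the plane with $\mathbb C$, and place two consecutive points at $0$ and $d\geq4$. We say that a $CSC$ curve has \emph{angles} $(\alpha,\beta,\phi)\in\mathbb R^3$ if its direction runs at unit rate from $\alpha$ to $\phi$, stays at $\phi$ for a length $s\geq0$, and then runs at unit rate to $\beta$. Its arcs have lengths $|\alpha-\phi|$ and $|\beta-\phi|$. Adding the same multiple of $2\pi$ to all three angles does not change the curve.

An arc of length $|t|$ exceeds its signed projection onto the tangent at one of its ends by
\begin{equation*}
f(t)=|t|-\sin|t|.
\end{equation*}
We have $f'(t)=\sgn(t)(1-\cos t)$ and $f''(t)=\sin|t|$. So $f$ is of class $C^2$, increases with $|t|$, and is strictly convex on $[-\pi,\pi]$. Put $I=[-\frac\pi2,\frac\pi2]$ and
\begin{equation*}
F(\alpha,\beta,\phi)=d\cos\phi+f(\alpha-\phi)+f(\beta-\phi).
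\end{equation*}
We write $F_\phi$ and $F_{\phi\phi}$ for the derivatives of $F$ in its last variable.

\begin{lemma}
\label{lem:max}
A $CSC$ curve from $0$ to $d$ with angles $(\alpha,\beta,\phi)$ exists if and only if $F_\phi=0$ and $\cos\phi\geq0$. Its straight segment has length $-F_{\phi\phi}$. If the angles are normalised so that $\phi\in I$, then the length of the curve is
\begin{equation*}
F(\alpha,\beta,\phi)=\max_{\eta\in I}F(\alpha,\beta,\eta).
\end{equation*}
\end{lemma}

\begin{proof}
An arc whose direction runs between $\phi$ and $\phi+t$, in either order, has chord $e^{i\phi}c(t)$, where
\begin{equation*}
c(t)=\int_0^{|t|}e^{i\sgn(t)r}\,dr=f''(t)+if'(t).
\end{equation*}
Let $w=c(\alpha-\phi)+c(\beta-\phi)$. The curve ends at $d$ exactly when $e^{i\phi}(s+w)=d$, that is, when
\begin{equation*}
s=de^{-i\phi}-w=-F_{\phi\phi}+iF_\phi .
\end{equation*}
So the curve exists if and only if $F_\phi=0$ and $-F_{\phi\phi}\geq0$. Its length is then $|\alpha-\phi|+|\beta-\phi|-F_{\phi\phi}=F$.

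We claim that, wherever $F_\phi=0$,
\begin{equation}
\label{eq:sign}
-F_{\phi\phi}=d\cos\phi-\re w\quad\text{has the same sign as }\cos\phi .
\end{equation}
Indeed, $w$ and $de^{-i\phi}$ have the same imaginary part there, and $|w|\leq4\leq d$. If $|w|<d$, it follows that $|\re w|<d\,|\cos\phi|$. If $|w|=d$, then both chords are diameters, so both terms of $w$ are $\pm2i$ and $\re w=0$. This proves \eqref{eq:sign}, and with it the existence criterion.

By \eqref{eq:sign}, every critical point of $F(\alpha,\beta,\cdot)$ in the interior of $I$ is a strict local maximum. Such a point is a maximum over $I$, since a local minimum would lie between it and any higher point. Finally, suppose that the critical point $\phi$ is an endpoint of $I$; by reflection we may take $\phi=\frac\pi2$. Then $w=-di$, so $d=4$ and $\alpha-\phi$, $\beta-\phi$ are negative odd multiples of $\pi$. Hence $F_\phi(\alpha,\beta,\eta)=2-2\sin\eta\geq0$ on $I$, and $\phi$ is again a maximum.
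\end{proof}

\section{Differentiating the length of a tour}
\label{sec:3}
Fix a $CSC$ tour $\Gamma$ with directions $\bt$. Let $(\alpha_k,\beta_k,\phi_k)$, with $\phi_k\in I$, be the angles of its $k$th curve, measured from the chord ${\bf x}_{k+1}-{\bf x}_k$. The two arcs which meet at ${\bf x}_k$ have lengths $|a_k|$ and $|b_k|$, where
\begin{equation*}
a_k=\beta_{k-1}-\phi_{k-1},\qquad b_k=\alpha_k-\phi_k .
\end{equation*}

By a \emph{deformation} of $\Gamma$ we mean a path of $CSC$ tours through the same sequence of points, starting at $\Gamma$, along which all the angles vary continuously. If a deformation turns the direction at ${\bf x}_k$ through a net angle $\omega_k$, then it adds $\omega_k$ to both $\alpha_k$ and $\beta_{k-1}$. The angle of each straight segment stays in $I$, because its cosine stays nonnegative. By Lemma \ref{lem:max}, the resulting tour has length
\begin{equation}
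\label{eq:max}
\Lambda(\bo)=\max_{\be\in I^n}M(\bo,\be),
\end{equation}
where
\begin{equation*}
M(\bo,\be)=\sum_{k=1}^n\Big(d_k\cos\eta_k+f(\beta_{k-1}+\omega_k-\eta_{k-1})+f(\alpha_k+\omega_k-\eta_k)\Big).
\end{equation*}
Note that, for fixed $\be$, the $k$th summand depends on $\omega_k$ alone.

In the mechanical model of \cite{GKLreport,KAR}, each straight segment pulls with unit force on the ends of the adjacent arcs. The \emph{torque} $\tau_k$ is the total moment about ${\bf x}_k$ of the forces on the two arcs which meet there.

\begin{theorem}
\label{the:gradient}
Suppose that the straight segments of $\Gamma$ have positive length. For small $\bo$, the tour $\Gamma$ deforms to a tour $\Gamma_{\bo}$ with directions $\bt+\bo$, whose angles are $C^1$ functions of $\bo$. Its length satisfies
\begin{equation*}
\frac{\partial\Lambda}{\partial\omega_k}({\bf 0})=f'(a_k)+f'(b_k)=-\tau_k .
\end{equation*}
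\end{theorem}

\begin{proof}
On each curve of $\Gamma$ we have $F_{\phi\phi}<0$, and so $\cos\phi_k>0$ by \eqref{eq:sign}. The implicit function theorem gives a $C^1$ solution $\bp(\bo)\in I^n$ of the equations $F_\phi=0$ with $\bp({\bf 0})=(\phi_1,\ldots,\phi_n)$, and Lemma \ref{lem:max} provides $\Gamma_{\bo}$. Now $\Lambda(\bo)=M(\bo,\bp(\bo))$, and the derivatives of $M$ in $\be$ vanish at $\be=\bp(\bo)$. The chain rule gives the first equality.

In the coordinates of Section \ref{sec:2}, the outgoing segment exerts the force $e^{i\phi_k}$ at the position $e^{i\phi_k}c(b_k)$ relative to ${\bf x}_k$. Its moment is $-\operatorname{Im}c(b_k)=-f'(b_k)$. Likewise, the incoming segment exerts the force $-e^{i\phi_{k-1}}$ at the relative position $-e^{i\phi_{k-1}}c(a_k)$, with moment $-f'(a_k)$.
\end{proof}

\section{Proving convexity and bounding the optimality gap}
\label{sec:4}
We first show that a $CSC$ curve with short arcs is shortest, so that $\Lambda$ computes $L$. This extends \cite[Proposition 4.1]{KAR} from competing $CSC$ curves to arbitrary competitors. The idea of integrating one component of the tangent vector is borrowed from the classical proof of Schur's comparison theorem (see \cite{Chern}).

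\begin{proposition}
\label{pro:shortest}
A $CSC$ curve whose arcs are both shorter than $\pi$ is a shortest curvature-constrained curve between its directed endpoints.
\end{proposition}

\begin{proof}
Let the arcs have lengths $a$ and $b$, and let the segment have length $s$ and direction ${\bf\hat u}$. The displacement between the endpoints has component $\sin a+s+\sin b$ along ${\bf\hat u}$. Take a competitor of length $\ell$, and let $\delta(t)\in[0,\pi]$ be the angle between its tangent and ${\bf\hat u}$. Then $\delta$ is $1$-Lipschitz, $\delta(0)=a$ and $\delta(\ell)=b$. In particular $\ell\geq|a-b|$, so $m=\max\{0,\frac12(a+b-\ell)\}$ is at most $\min\{a,b\}$.

The first $a-m$ and the last $b-m$ units of the competitor do not overlap. Use $\delta(t)\geq a-t$ on the former, $\delta(\ell-t)\geq b-t$ on the latter, and $\cos\delta\leq1$ in between. This gives
\begin{align*}
\sin a+s+\sin b&=\int_0^\ell\cos\delta(t)\,dt\\
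&\leq(\sin a-\sin m)+(\ell-a-b+2m)+(\sin b-\sin m),
\end{align*}
that is, $s+2\sin m\leq\ell-a-b+2m$. If $m>0$, then the left side is positive and the right side is zero. Hence $m=0$ and $\ell\geq a+s+b$.
\end{proof}

\begin{theorem}
\label{the:convex}
If every arc of $\Gamma$ is shorter than $\pi$, then $L$ is continuously differentiable and strictly convex in a neighbourhood of $\bt$, and $\nabla L(\bt)=-(\tau_1,\ldots,\tau_n)$.
\end{theorem}

\begin{proof}
Each arc has a chord shorter than $2$, and $d_k\geq4$. So the straight segments have positive length and Theorem \ref{the:gradient} applies. Choose a ball $B$ about ${\bf 0}$ so small that, for all $\bo,\bo'\in B$, every argument of $f$ in $M(\bo',\bp(\bo))$ lies in $(-\pi,\pi)$. Then the arcs of $\Gamma_{\bo}$ are shorter than $\pi$, so $L(\bt+\bo)=\Lambda(\bo)$ on $B$ by Proposition \ref{pro:shortest}. This gives the assertions about derivatives.

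For each $\bo\in B$, the function $M_{\bo}=M(\,\cdot\,,\bp(\bo))$ is strictly convex on $B$, being a sum of strictly convex functions of the separate coordinates. By \eqref{eq:max}, we have $M_{\bo}\leq\Lambda$, with equality at $\bo$. Hence, if $\bo=\lambda\bo'+(1-\lambda)\bo''$ for distinct $\bo',\bo''\in B$ and $0<\lambda<1$, then
\begin{align*}
\Lambda(\bo)=M_{\bo}(\bo)&<\lambda M_{\bo}(\bo')+(1-\lambda)M_{\bo}(\bo'')\\
&\leq\lambda\Lambda(\bo')+(1-\lambda)\Lambda(\bo'').\qedhere
\end{align*}
\end{proof}

Since \eqref{eq:max} holds for deformations of any size, it also bounds the optimality gap.

\begin{theorem}
\label{the:gap}
Suppose that every arc of $\Gamma$ is shorter than $\pi$. If a tour of length $L^*$ is obtained from $\Gamma$ by a deformation, then
\begin{equation*}
L(\bt)-L^*\leq\pi\sum_{k=1}^n|\tau_k|\leq\sqrt n\,\pi\,\|\nabla L(\bt)\|.
\end{equation*}
In particular, this holds for the length $L^*=L(\bt^*)$ of a locally optimal tour into which gradient descent deforms $\Gamma$.
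\end{theorem}

\begin{proof}
Let $L^*=\Lambda(\bo)$ and put $h_k(t)=f(a_k+t)+f(b_k+t)$. Taking $\be=\bp({\bf 0})$ in \eqref{eq:max} gives
\begin{equation*}
L(\bt)-L^*\leq\sum_{k=1}^n\big(h_k(0)-h_k(\omega_k)\big).
\end{equation*}
Fix $k$, and let $r=\frac12|a_k-b_k|<\pi$ and $t_k=-\frac12(a_k+b_k)$. The numbers $|a_k+\omega_k|$ and $|b_k+\omega_k|$ have sum at least $2r$. Decrease them to numbers $p,q\geq0$ with $p+q=2r$. Then
\begin{equation*}
h_k(\omega_k)\geq f(p)+f(q)=2r-2\sin r\cos\tfrac{p-q}{2}\geq2f(r)=h_k(t_k).
\end{equation*}
Both arguments of $f$ in $h_k(t)$ lie in $(-\pi,\pi)$ at $t=0$ and at $t=t_k$, so $h_k$ is convex between these values. Therefore
\begin{equation*}
h_k(0)-h_k(\omega_k)\leq h_k(0)-h_k(t_k)\leq|t_k|\,|h_k'(0)|\leq\pi|\tau_k|.
\end{equation*}
Sum over $k$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The word ``deformation'' makes explicit which local optimum is meant. The proof of \cite[Theorem 4.4]{KAR} confines the step from $\bt$ to $\bt^*$ to a region where the types of the curves are fixed. A deformation is more general, since arcs may switch between left and right and may grow beyond $\pi$.

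Some such condition is necessary. Take the vertices of an equilateral triangle, with directions tangent to the circumcircle in the sense of travel. Every curve then has angles $(-\frac\pi3,\frac\pi3,0)$, up to reflection. Reversing all three directions gives the angles $(\frac{2\pi}3,-\frac{2\pi}3,0)$. Both tours have short arcs and zero torques, but their lengths differ by $6f(\frac{2\pi}3)-6f(\frac\pi3)=2\pi$. So no bound of this form can hold for an arbitrary local minimum.
\end{remark}

\section{An extension to moving points}
\label{sec:5}
Suppose that every $d_k>4$ and that every arc is shorter than $\pi$, and let the points move slightly. Measure all angles from a fixed axis. The term $d_k\cos\eta_k$ of $M$ becomes $({\bf x}_{k+1}-{\bf x}_k)\cdot(\cos\eta_k,\sin\eta_k)$, which is linear in the points, and the other terms do not involve the points. The range of $\eta_k$ turns with the chord, but this has no effect locally, because the maximum is attained in its interior.

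The proof of Theorem \ref{the:gradient} therefore gives the formula
\begin{equation*}
\frac{\partial L}{\partial{\bf x}_k}={\bf\hat u}_{k-1}-{\bf\hat u}_k
\end{equation*}
of \cite[Section 8]{KAR}, where ${\bf\hat u}_k$ is the unit direction of the $k$th straight segment. The proof of Theorem \ref{the:convex}, with a weak inequality in place of the strict one, shows that $L$ is locally convex in the positions and directions jointly.

\end{document}
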